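# On the Spurious Discrimination Risk of Feature Imputation in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph feature imputation can widen the gap between the average features of two groups, which is known as the discrimination risk. We ask how large a gap it creates between groups that do not differ at all: the features are independent noise, and each of $N$ nodes is known with the same probability $p$. For two equal groups, comparing the known values directly gives a mean squared gap of order $1/(pN)$. We prove that the worst case for Feature Propagation on unweighted graphs has order $1/(p^3N)$, and that for harmonic interpolation it does not tend to zero. We then determine the best possible behavior. Among group-blind linear rules whose worst-case squared reconstruction error at every node is within a factor $1+\eta$ of optimal, the minimax mean squared gap has order $\min\{1,1/(\eta pN)\}$. A simple rule attains this rate by regularizing each node in proportion to its effective resistance to the known nodes. Its guarantee holds for every group in every connected weighted graph, has exponential tails, and allows unequal and dependent missingness.

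## 1 Introduction

Unknown node features are often filled in by diffusing the known ones along edges [2, 3]. Subramonian, Chang and Sun [1] observed that this can push apart the average features of a marginalized group and a dominant group. They called the gap the **discrimination risk** and related it to missingness rates, graph structure and biased known features. Their bound on the limiting risk is at least twice the range of the features within a group, so it does not shrink as the network grows. A basic question therefore remains: if two large groups have the same feature distribution and the same missingness rate, will imputation report that they are alike?

As an example, consider two large communities of job applicants, joined by one edge. Each community has 100 mentors, who are linked to all of its other members. Work experience is drawn independently from one distribution, and each person discloses it with probability 1%. With probability about $e^{-2}$, exactly one mentor in each community discloses. Harmonic interpolation then takes about half of every imputed value from the local mentor. The gap between the communities is about half the gap between two individuals, however many people have disclosed.

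We call the risk created from noise the **spurious discrimination risk**. The degree normalization in Feature Propagation [2] discounts the mentors, but it solves the problem only in part. We show that its effective sample size can fall from $pN$ to order $p^3N$, and no further, on unweighted graphs (Theorem 1). We also show that accuracy itself forces spurious risk. Every group-blind linear rule within a factor $1+\eta$ of optimal reconstruction has effective sample size $O(1+\eta pN)$ on some graph (Theorem 2).

Finally, we propose **resistance-scaled imputation**, which matches this limit (Theorem 3). At the price of a factor 2 in squared reconstruction error, it creates at most a constant multiple of the risk that sampling alone would create. It needs no group labels, missingness rates or noise level.

## 2 Related work

**Fairness of imputation.** Jeong et al. [5] study disparities caused by imputing tabular data. For graphs, [1] removes the risk by projecting onto a constraint on the group means. FairProp [4] recently developed such projections for several groups and added variance control. Both methods can make the gap exactly zero, but only for groups whose members are known. Chialà et al. [6] bound the rank of Feature Propagation by the size of the known boundary of the missing region. Our examples show that a few nodes can dominate even under independent missingness. We know of no earlier sharp bounds on spurious risk over all graphs.

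**Regularization on graphs.** Our rule is built from Tikhonov regularization [7], which can be read as kriging [8]. Lemma 1 collects standard facts about it. Foucart et al. [9] optimize the regularization parameter for a given target, using known smoothness and noise levels. Hirshberg et al. [11] obtain minimax weights for the mean of a given target population, and Green et al. [10] prove minimax rates on neighborhood graphs. Here one imputation must serve every node and every unnamed group of an arbitrary graph.

**Reuse of observations.** For nearest-neighbor methods, the reuse of a single observation is controlled through Euclidean geometry [12, 13]. Theorem 3 plays this role with no geometric assumption.

**Techniques.** The exponent in Theorem 1 echoes the theorem of Barnes and Feige [14] that a random walk finds $k$ nodes in expected time $O(k^3)$. Our extremal graph is assembled from the familiar lollipop, and our upper bound uses Sekanina's ordering of a tree [15]. In Theorem 3, ordering pairs of nodes by their parameters follows the Kolmogorov–Seliverstov–Plessner method for maximal operators [17].

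## 3 Spurious discrimination risk

Let $G$ be a connected undirected graph with node set $V$, $|V|=N$, nonnegative weight matrix $A$, degrees $d_u$ and Laplacian $L=D-A$. A feature is known on $K\subseteq V$ and unknown on $U=V\setminus K$.

A **rule** assigns to each $(G,K)$ a matrix $W\in\mathbb R^{V\times V}$ whose columns outside $K$ vanish. It imputes $WX$ from the features $X$. Rules are thus linear and do not see group membership, and $W=0$ when $K=\emptyset$. For disjoint groups $Q$ and $R$, the discrimination risk of [1] is
$$\mathcal R=|c^\top WX|,\qquad c=\frac{\mathbf 1_Q}{|Q|}-\frac{\mathbf 1_R}{|R|}.$$

**Definition 1 (Spurious Risk)** For a random set $K$, the spurious risk is $\mathcal S=\mathbb E\|W^\top c\|_2^2$.

If the $X_v$ are independent of each other and of $K$, with mean 0 and variance $\sigma^2$, then $\mathbb E\mathcal R^2=\sigma^2\mathcal S$. A common nonzero mean leaves this unchanged for rules that preserve constants, and can only increase it for other rules.

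We say that $Q$ is **observed at rate $p_Q$** if $\mathbb P(v\in K\mid K\setminus\{v\})\ge p_Q>0$ for every $v\in Q$. By **uniform missingness** we mean that all nodes are known independently with the same probability $p$. Our benchmark is
$$\mathcal S_0=\frac1{p_Q|Q|}+\frac1{p_R|R|},$$
the variance of the difference between the means of unit-variance samples of sizes $p_Q|Q|$ and $p_R|R|$. A **bisection** is a pair of groups with $|Q|=|R|=N/2$.

## 4 Overview of imputation rules

Fix $K\neq\emptyset$, and let $\mathcal E(x)=x^\top Lx$ be the Dirichlet energy. Two limits of the mean aggregation iteration of [1] concern us.

- **Harmonic interpolation** [3] is the rule $H$ that keeps $X_K$ and fills in $L_{UU}^{-1}A_{UK}X_K$. The entry $H_{uv}$ is the probability that a random walk from $u$ first meets $K$ at $v$.
- **Feature Propagation** [2] converges to $F=D^{1/2}HD^{-1/2}$.

Let $I_K$ be the diagonal projection onto $K$. For $t>0$, define
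$$\Gamma_t=(L+t^{-1}I_K)^{-1},\qquad P_t=t^{-1}\Gamma_tI_K .$$
Then $P_tX$ minimizes $\|y_K-X_K\|^2+t\,\mathcal E(y)$ over $y$. Let $P_0=H$, and let $\Gamma_0$ be $L_{UU}^{-1}$ padded with zeros. The number $r_u=r_u(K)=\Gamma_0(u,u)$ is the effective resistance from $u$ to $K$.

**Lemma 1** For $0\le s\le t$:

(a) $P_t$ is row-stochastic. The entries of $\Gamma_t$ are nonnegative, nondecreasing in $t$ and nonincreasing in $K$.

(b) $\Gamma_t-\Gamma_s=(t-s)P_tP_s^\top$.

(c) $\Gamma_t(u,u)\le r_u+t$.

(d) $|(P_tx)_u-x_u|^2\le(r_u+t)\,\mathcal E(x)$ for all $x$ and $u$.

The proof is in Section A.1. By (d), harmonic interpolation has squared error at most $r_u\mathcal E(x)$ at $u$. No method, linear or not, has a smaller constant. Indeed, the two signals $\pm\Gamma_0(\cdot,u)$ vanish on $K$, have energy $r_u$, and equal $\pm r_u$ at $u$.

**Definition 2 (Accuracy)** A rule is $(1+\eta)$-accurate if, for all $G$, $K\ne\emptyset$, $x$ and $u$,
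$$|(Wx)_u-x_u|^2\le(1+\eta)\,r_u\,\mathcal E(x).$$

Accurate rules keep the known values and preserve constants.

## 5 Spurious risk of mean aggregation and other accurate rules

We first find the worst case of Feature Propagation. Unweighted graphs are taken to be simple.

**Theorem 1** Assume uniform missingness with $p\le1/2$. On every connected unweighted graph, Feature Propagation satisfies
$$\mathcal S\le\frac{62}{p^3}\left(\frac1{|Q|}+\frac1{|R|}\right).$$
Conversely, for every even $N\ge800p^{-3}$, some connected unweighted graph on $N$ nodes has a bisection with $\mathcal S\ge\kappa_1/(p^3N)$. Here $\kappa_1>0$ is an absolute constant.

Section A.2 proves the upper bound and Section A.3 the lower bound. In the extremal graph, a set of at most $p^2N$ nodes supplies a constant share of the imputed values, and only a fraction $p$ of that set is known. The next result shows that some loss is unavoidable, even for rules that use negative weights or know $p$.

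**Theorem 2** Assume uniform missingness with $p\le1/2$. Let $N$ be even with $pN\ge48$, and let $0\le\eta\le1$. For every $(1+\eta)$-accurate rule, some connected unweighted graph on $N$ nodes has a bisection with
$$\mathcal S\ge\kappa_2\min\left\{1,\frac1{\eta pN}\right\}.$$
Here $\kappa_2>0$ is an absolute constant, and the minimum is 1 when $\eta=0$.

The proof is in Section A.4. The case $\eta=0$ shows that the worst-case spurious risk of harmonic interpolation stays constant as $N\to\infty$. The same holds for Feature Propagation if weighted self-loops are allowed, because loops that equalize the degrees leave $H$ unchanged and make $F=H$.

## 6 Group-blind imputation with optimal spurious risk

A node that is far from $K$ already has a large error bound, so it can afford to average over more sources. Lemma 1(d) says how much regularization it can afford.

**Definition 3 (Resistance-Scaled Imputation)** For $0<\eta\le1$, row $u$ of $W$ is row $u$ of $P_{\eta r_u}$.

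**Theorem 3** On every connected weighted graph, resistance-scaled imputation has the following properties.

1. It is $(1+\eta)$-accurate, and for $K\neq\emptyset$ each imputed value is a convex combination of known values.
2. If $Q$ is observed at rate $p_Q$, then
$$\mathbb E\exp\left(\frac{\eta\,p_Q}{96\,|Q|}\,\|W^\top\mathbf 1_Q\|^2\right)\le4 .$$
3. If $Q$ and $R$ are observed at rates $p_Q$ and $p_R$, then $\mathcal S\le\min\{2,\,134\,\mathcal S_0/\eta\}$.

Section A.5 contains the proof. It bounds the overlap between the sources of two nodes by the time that a killed random walk from one spends at the other. The main difficulty is that the killing rate $1/(\eta r_u)$ depends on the same random set $K$ that does the killing. We remove this dependence by estimating $r_u$ from a random half of $K$.

Part 2 assumes nothing about the rate outside $Q$. Thus the noise in a marginalized group's imputed mean is controlled by that group's own size and rate. Theorems 2 and 3, together with the bound $\mathcal S\le2$ for $H$, give the exact order of the trade-off.

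**Corollary 1** Under the hypotheses of Theorem 2,
$$\inf_{(1+\eta)\text{-accurate rules}}\ \ \sup_{G,\ \text{bisections}}\ \mathcal S=\Theta\left(\min\left\{1,\frac1{\eta pN}\right\}\right).$$
The supremum may range over either the weighted or the unweighted connected graphs on $N$ nodes.

## 7 Further results and discussion

In this section $W$ is resistance-scaled imputation.

**Q1. Does the guarantee extend to real signals, many features and many groups?** It does, because of the exponential moment in Theorem 3.

**Corollary 2** Let $X=f+\xi$ with $f$ fixed. Let the $\xi_v$ be independent of each other and of $K$, with $\mathbb Ee^{s\xi_v}\le e^{\sigma^2s^2/2}$ for all $s$. Let $Q$ be observed at rate $p_Q$, and let $\bar r_Q$ be the average of $r_u$ over $Q$. With probability at least $1-\delta$, either $K=\emptyset$ or
$$\left|\frac1{|Q|}\sum_{u\in Q}\big((WX)_u-f_u\big)\right|\le\sqrt{(1+\eta)\,\bar r_Q\,\mathcal E(f)}+\frac{7\sigma\log(8/\delta)}{\sqrt{\eta\,p_Q|Q|}} .$$

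The proof is in Section A.6. A union bound covers $d$ features and any $m$ groups fixed in advance, with $\log(8md/\delta)$ in place of $\log(8/\delta)$. The groups may overlap, so intersectional groups are included.

**Q2. What if the features are not random?** The groups may then truly differ. We can still ask that the reported gap depend little on who happened to disclose.

**Theorem 4** Fix any $X\in[0,1]^V$. Let nodes be known independently, with probabilities at least $p_Q$ on $Q$ and at least $p_R$ on $R$. Then $\operatorname{Var}(\mathcal R)\le544\,\mathcal S_0/\eta$.

Section A.7 gives the proof.

**Q3. How costly is the rule?** Each value of $t$ requires one linear solve. Rounding each $\eta r_u$ down to a power of two preserves Theorem 3, with 96 and 134 doubled (Section A.5). On an unweighted graph, $1/N\le r_u\le N$ for $u\in U$. So $O(\log N)$ solves suffice once the resistances have been computed.

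## 8 Conclusion

Imputation can create discrimination risk between groups with identical feature distributions and missingness rates. We determined the worst-case order of this effect for Feature Propagation and harmonic interpolation. We also found its optimal trade-off with reconstruction error, and a rule that attains it without group labels.

The results have limits. They are worst-case statements, we report no experiments, and the constants are not optimized; $\kappa_1$ in particular is tiny. Theorem 1 concerns Feature Propagation run to convergence. Accuracy is measured with the unnormalized Dirichlet energy, and Theorem 2 covers only linear rules. We also assume that disclosure is independent of the noise in a person's feature. Finally, a small spurious risk does not remove disparities that are already in the data, nor does it make a downstream use fair.

## A Proofs

Walks jump from $u$ to $v$ at rate $A_{uv}$ and are independent of $K$. We write $\Pr_u$ for the law of a walk from $u$, and $\tau_S$ for its hitting time of $S$. For $p\le1/2$ we use $1/4\le(1-p)^{1/p}\le1/e$.

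### A.1 Proof of Lemma 1

Kill the walk at rate $1/t$ while it is in $K$, or on arrival in $K$ if $t=0$. Then $\Gamma_t(u,v)$ is the expected time spent at $v$, and $P_t(u,v)$ is the probability of dying at $v$. This gives (a) and continuity at $t=0$. When $\Gamma_t(v,v)>0$, the strong Markov property also gives
$$\Pr\nolimits_u(\text{the walk reaches }v\text{ alive})=\frac{\Gamma_t(u,v)}{\Gamma_t(v,v)}.\tag{1}$$

For $s>0$, the resolvent identity gives
$$\Gamma_t-\Gamma_s=(s^{-1}-t^{-1})\Gamma_tI_K\Gamma_s=(t-s)P_tP_s^\top .$$
Letting $s\to0$ completes (b). For (c), take a diagonal entry of (b) with $s=0$, and note that two probability vectors have inner product at most 1.

For $t>0$ we have $x-P_tx=\Gamma_tLx$. Cauchy–Schwarz for the form $L$ gives
$$|(\Gamma_tLx)_u|^2\le(\Gamma_tL\Gamma_t)(u,u)\,\mathcal E(x)\le\Gamma_t(u,u)\,\mathcal E(x).$$
Now (d) follows from (c), and the case $t=0$ follows by continuity. ∎

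### A.2 Proof of Theorem 1: upper bound

All quantities below are set to zero when $K=\emptyset$. For $u\in U$, let $n_u$ be the number of known neighbors of $u$, so that $L_{UU}\succeq\operatorname{diag}(n_u)$. Put $g_u=\sqrt{d_u}\,c_u$ and $\phi=L_{UU}^{-1}g$. For $v\in K$,
$$(F^\top c)_v=c_v+d_v^{-1/2}\sum_{u\in U,\ u\sim v}\phi_u .$$
Write $g=g_1+g_0$, where $g_1$ is supported on $\{n_u\ge1\}$ and $g_0$ on $\{n_u=0\}$. Since $\sum_un_u\phi_u^2\le g^\top L_{UU}^{-1}g$, Cauchy–Schwarz gives
$$\|F^\top c\|^2\le2\|c\|^2+2\sum_{u\in U}n_u\phi_u^2\le2\|c\|^2+4g_1^\top L_{UU}^{-1}g_1+4g_0^\top L_{UU}^{-1}g_0.\tag{2}$$

**Nodes with a known neighbor.** We have
$$g_1^\top L_{UU}^{-1}g_1=\max_y\,(2g_1^\top y-y^\top L_{UU}y)\le\sum_{u\in U:\,n_u\ge1}\frac{d_uc_u^2}{n_u}.$$
For $n\sim\mathrm{Bin}(d,p)$, we have $\mathbb E[\mathbf 1_{n\ge1}/n]\le2\,\mathbb E[1/(n+1)]\le2/(pd)$. So this term has expectation at most $2\|c\|^2/p$.

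**Comparison with a cycle.** Root a spanning tree and walk around it, crossing each edge once in each direction. Record each node of even depth at its first visit, and each node of odd depth at its last visit. A step from odd to even depth either descends to a new node or leaves the odd node for good, so one of its two visits is recorded. Every second step is of this kind. Hence cyclically consecutive records are at most three steps apart.

Let $L^\circ$ be the Laplacian of the cycle through the nodes in recorded order. Apply Cauchy–Schwarz on each stretch between records. Each tree edge is used twice, so $L^\circ\preceq6L$.

Let $\xi_u^+$ and $\xi_u^-$ be the distances from $u$ to $K$ in the two directions around the cycle. The matrix $(L^\circ_{UU})^{-1}$ is symmetric and entrywise nonnegative, with row sums $\xi_u^+\xi_u^-/2$. Such a matrix is dominated by the diagonal matrix of its row sums. Therefore
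$$L_{UU}^{-1}\preceq3\operatorname{diag}(\xi_u^+\xi_u^-).$$

**Nodes with no known neighbor.** A node $u$ and all its neighbors are unknown with probability at most $e^{-pd_u}$. Given this event, each $\xi_u^\pm$ is stochastically at most $d_u$ plus a geometric variable of mean $1/p$. So $\xi_u^+\xi_u^-\le\frac12\big((\xi_u^+)^2+(\xi_u^-)^2\big)$ has conditional mean at most $2d_u^2+4/p^2$. Using $y^3e^{-y}\le27/e^3$ and $ye^{-y}\le1/e$,
$$\mathbb E\,g_0^\top L_{UU}^{-1}g_0\le3\sum_uc_u^2\,d_ue^{-pd_u}\left(2d_u^2+\frac4{p^2}\right)\le\frac{13}{p^3}\|c\|^2 .$$
By (2), $\mathcal S\le(2+8/p+52/p^3)\|c\|^2\le62p^{-3}\|c\|^2$. ∎

### A.3 Proof of Theorem 1: lower bound

**Dumbbells.** Both lower bounds use the following construction. Take a connected graph with $b\le N/4$ nodes, called the *block*, and a distinguished node in it, called the *port*. Let $B=\lfloor N/(4b)\rfloor\ge N/(8b)$. Make $B$ left copies and $B$ right copies of the block, and join the ports on each side in a path. The remaining $N-2Bb\ge N/2$ nodes form a path, the *bridge*, which links one left port to one right port.

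**The block.** Choose $\ell=4^k$ with $1/p\le\ell<4/p$. Start with a *core* clique on $\ell$ nodes, one of which is the port $o$. From every core node hang $2^k$ copies of the following tree.

- Level 0 is a path of length 1.
- For $j<k$, two level-$(j+1)$ paths of length $4^{j+1}$ start at the end of each level-$j$ path.

At the end of each level-$k$ path, add $\ell$ *terminal* nodes that form a clique together with that end. The block has $\ell^3$ terminal nodes and at most $\frac87\ell^3$ path nodes. Hence $\ell^3\le b\le3\ell^3\le N/4$. Terminal nodes have degree $\ell$, and core nodes other than $o$ have degree at most $2\ell$.

**Nodes visited before the port.** Let $h(w)$ be the distance from a path node $w$ to its core node. Give each terminal node the value of $h$ at its path end. Each path contributes at most 4 to $\sum1/h$, and the terminal nodes of each clique contribute at most 1. So, for a level-$j$ path together with everything below it,
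$$\sum_w\frac1{h(w)}\le9\cdot2^{k-j}.\tag{3}$$

Start a walk at a terminal node $z$ that hangs from a core node $v_0\ne o$, and stop it at $o$. Let $\Gamma$ denote $\Gamma_0$ for the set $\{o\}$. By (1), the walk visits a non-core node $w$ of the block with probability $\Gamma(z,w)/\Gamma(w,w)\le\Gamma(z,w)/h(w)$.

The function $\Gamma(z,\cdot)$ is the voltage of a unit current from $z$ to $o$. It is at most $2/\ell$ on the core and on all other trees. On the branch that leaves the line from $v_0$ to $z$ at the end of level $j$, it is at most $2/\ell+\frac434^j$. That line and the clique of $z$ contain at most $\frac73\ell$ non-core nodes. By (3), the expected number of non-core nodes visited is at most
$$\frac73\ell+\frac2\ell\cdot\ell2^k\cdot9\cdot2^k+\sum_{j<k}\frac434^j\cdot9\cdot2^{k-j-1}\le27\ell .$$

Watched on the core, the walk is a simple random walk on a clique. So the number of core nodes visited before $o$ is uniform on $\{1,\dots,\ell-1\}$. By Markov's inequality, with probability at least $1/4$ the walk visits at least $\ell/2$ core nodes and at most $108\ell$ other nodes before $o$.

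**The gap.** Let $Q$ consist of the left blocks and the left half of the bridge, and let $R$ be the rest. Let $C$ be the set of non-port core nodes in the left blocks. Then $|C|\le B\ell\le p^2N$. Let $\mathcal B$ be the event that the left half of the bridge meets $K$.

Fix a trajectory as above in a left block. The following three events for $K$ are independent:

- none of its non-core nodes is known, which has probability at least $4^{-432}$;
- one of its core nodes before $o$ is known, which has probability at least $1/3$;
- $\mathcal B$ occurs, which has probability at least $1/2$.

Hence $\mathbb E[\mathbf 1_{\mathcal B}\sum_{v\in C}H_{zv}]\ge\gamma:=4^{-432}/24$. This holds for at least $B\ell^3/2\ge N/48$ nodes $z\in Q$.

For these $z$ and for $v\in C$, the degrees give $F_{zv}\ge H_{zv}/2$. On $\mathcal B$, we have $F_{uv}=0$ for all $u\in R$ and $v\in C$. Since $F$ is nonnegative,
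$$\mathbb E\sum_{v\in C\cap K}|(F^\top c)_v|\ge\frac2N\cdot\frac N{48}\cdot\frac\gamma2=\frac\gamma{48}.$$
By Cauchy–Schwarz, the square of the left side is at most $\mathcal S\cdot\mathbb E|C\cap K|\le\mathcal S\,p^3N$. ∎

### A.4 Proof of Theorem 2

We first show that an accurate rule stays close to $H$.

**Lemma 2** If $W$ is $(1+\eta)$-accurate and $K\neq\emptyset$, then $|W_{uv}-H_{uv}|^2\le\eta\,r_ud_v$ for all $u\in V$ and $v\in K$.

*Proof.* Assume $\Delta=W_{uv}-H_{uv}\neq0$. Let $h=H\mathbf 1_{\{v\}}$ and $e=\mathcal E(h)$. Harmonic interpolation minimizes energy, so $e\le d_v$. Take $x=\Delta h-e\,\Gamma_0(\cdot,u)$. The second term vanishes on $K$, and $Lh$ vanishes on $U$. Therefore
$$(Wx-x)_u=\Delta^2+er_u,\qquad\mathcal E(x)=e(\Delta^2+er_u).$$
Accuracy gives $\Delta^2+er_u\le(1+\eta)er_u$. ∎

**The case $\eta\le10^{-6}$.** Let $a=\lceil1/p\rceil$, so that $1\le ap\le3/2$ and $N\ge32a$. Let
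$$m=\left\lfloor\min\{N/8,\ 10^{-5}a/\eta\}\right\rfloor\ge4a\ge8 .$$
Build the dumbbell whose block is the complete bipartite graph with $a$ *hubs* and $m$ *followers*, with a follower as its port. Then $B\ge N/(16m)$.

Let $\Lambda_i$ and $\Lambda_i'$ be the followers of the $i$-th left and right blocks. For each $i$, an independent fair coin sends one of these sets to $Q$ and the other to $R$. Split the remaining nodes equally in a fixed way. The rule does not depend on the coins, so the cross terms average to zero. Hence some bisection has
$$\mathcal S\ge\frac4{N^2}\sum_{i=1}^B\mathbb E\big\|W^\top(\mathbf 1_{\Lambda_i}-\mathbf 1_{\Lambda_i'})\big\|^2.\tag{4}$$

Fix $i$. The following events are independent, and their probabilities are at least $1/4$, $1/3$, $1/2$ and $1/2$:

- exactly one hub $v$ of the $i$-th left block is known;
- at most $3pm/2$ nodes of $\Lambda_i$ are known;
- some hub of the $i$-th right block is known;
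- the bridge meets $K$.

Suppose all four occur. Call a node of $\Lambda_i$ *ordinary* if it is unknown and is not the port. At least $m/8$ nodes of $\Lambda_i$ are ordinary, and at most $4m/a$ are not.

From an ordinary node, the walk jumps to $v$ with probability $1/a$. Otherwise it passes through an unknown hub to a uniform node of $\Lambda_i$. So for ordinary $u$,
$$H_{uv}\ge\frac{1/a}{1/a+4/a}=\frac15 .$$
For $u\in\Lambda_i'$, the known node on the bridge gives $H_{uv}=0$.

Every edge of the block has effective resistance $(a+m-1)/(am)\le2/a$. Thus $r_u\le2/a$ on $\Lambda_i\cup\Lambda_i'$, and Lemma 2 gives $|W_{uv}-H_{uv}|\le\sqrt{2\eta m/a}\le1/160$ there. Coordinate $v$ of the $i$-th vector in (4) is therefore at least $m/40-2m/160=m/80$. It follows that
$$\mathcal S\ge\frac4{N^2}\cdot\frac N{16m}\cdot\frac1{48}\left(\frac m{80}\right)^2 .$$
This is a constant multiple of $m/N$, which has the required order.

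**The case $\eta>10^{-6}$.** Let $Q$ and $R$ be cliques on $N/2$ nodes, joined by one edge. With probability at least $1/2-2e^{-24}\ge1/3$, both cliques meet $K$ and $|Q\cap K|\le pN$. Then $r_u\le4/N$ for all $u$.

Since $\mathcal E(\mathbf 1_Q)=1$ and $N\ge96$, accuracy gives $\|W\mathbf 1_Q-\mathbf 1_Q\|_\infty\le1/3$. Hence $\sum_{v\in Q\cap K}(W^\top c)_v=c^\top W\mathbf 1_Q\ge1/3$. Cauchy–Schwarz yields $\mathcal S\ge1/(27pN)$, which suffices in this range of $\eta$. ∎

### A.5 Proof of Theorem 3

Part 1 is Lemma 1(a) and (d) with $t=\eta r_u$. For part 2, define for $\theta>0$
$$\Phi_\theta(u)=\sum_{v\in Q}\frac{\Gamma_\theta(u,v)}{\theta+\Gamma_\theta(v,v)} .$$

**Lemma 3** Fix $u$ and $\theta>0$. If $K$ is almost surely nonempty and $Q$ is observed at rate $q$, then $\mathbb E\exp(q\Phi_\theta(u)/2)\le2$.

*Proof.* Run the walk from $u$ forever, and let $\lambda_v(s)$ be the time it has spent at $v$ by time $s$. Let $\zeta$ be the time at which $\theta^{-1}\sum_{v\in K}\lambda_v$ reaches an independent standard exponential variable. This is the death time in Section A.1. Define the continuous nondecreasing process
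$$\Psi(s)=\sum_{v\in Q}\left(1-e^{-\lambda_v(s)/\theta}\right).$$

First condition on $K$. Given that the walk reaches $v$ alive, $\lambda_v(\zeta)$ is exponential with mean $\Gamma_\theta(v,v)$. The term for $v$ then has mean $\Gamma_\theta(v,v)/(\theta+\Gamma_\theta(v,v))$. By (1),
$$\mathbb E[\Psi(\zeta)\mid K]=\Phi_\theta(u).$$

Now condition on the trajectory instead. Integrating out the indicators of $v\in K$ one at a time, each given all the others, we get
$$\mathbb P(\zeta>s\mid\text{trajectory})\le\mathbb E_K\prod_{v\in Q\cap K}e^{-\lambda_v(s)/\theta}\le\prod_{v\in Q}\left(1-q\big(1-e^{-\lambda_v(s)/\theta}\big)\right)\le e^{-q\Psi(s)} .$$
If $\Psi(\zeta)>y$, then $\zeta$ exceeds the first time at which $\Psi=y$. That time is determined by the trajectory. Hence $\mathbb P(\Psi(\zeta)>y)\le e^{-qy}$, and so $\mathbb Ee^{q\Psi(\zeta)/2}\le2$. Jensen's inequality, conditional on $K$, finishes the proof. ∎

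**Step 1: ordering the pairs.** Write $p=p_Q$. For $u\in Q$, let
$$Y_u=\sum_{v\in Q:\ r_v\le r_u}(WW^\top)_{uv},$$
with $Y_u=0$ if $K=\emptyset$. Since $WW^\top$ is symmetric and entrywise nonnegative,
$$\|W^\top\mathbf 1_Q\|^2\le2\sum_{u\in Q}Y_u.\tag{5}$$
If $u\in K$, the sum defining $Y_u$ contains only known nodes, so $Y_u=1$.

**Step 2: a deterministic bound.** Suppose $K\ne\emptyset$ and $u\notin K$. Let $t=\eta r_u$, and let $\theta=yt$ for any $y\in[3/2,3]$. Take $v$ with $s=\eta r_v\le t$. By Lemma 1(a), $P_t\le yP_\theta$ entrywise. By Lemma 1(b),
$$(WW^\top)_{uv}=(P_tP_s^\top)_{uv}\le y\,\frac{\Gamma_\theta(u,v)-\Gamma_s(u,v)}{\theta-s}\le\frac{y}{(y-1)t}\,\Gamma_\theta(u,v).$$
By Lemma 1(c), $\theta+\Gamma_\theta(v,v)\le2\theta+r_u=(2y+1/\eta)t$. On $[3/2,3]$ we have $2y^2/(y-1)\le9$ and $y/(y-1)\le3$. Summing over $v$,
$$Y_u\le\frac{y(2y+1/\eta)}{y-1}\,\Phi_\theta(u)\le\frac{12}\eta\,\Phi_\theta(u).\tag{6}$$

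**Step 3: choosing $\theta$ from half of the sample.** Form $K'\subseteq K$ by keeping each known node independently with probability $1/2$. For $u\notin S$, the effective conductance $1/r_u(S)$ equals $d_u$ times the probability that the walk hits $S$ before returning to $u$. By the union bound, with $1/r_u(\emptyset)=0$,
$$\frac1{r_u(K)}\le\frac1{r_u(K')}+\frac1{r_u(K\setminus K')}.$$
Given $K$, the sets $K'$ and $K\setminus K'$ have the same law. So, given any nonempty $K$ with $u\notin K$, with probability at least $1/2$ we have
$$r_u(K)\le r_u(K')\le2r_u(K).$$
On this event, (6) holds with $\theta=\frac32\eta\,r_u(K')$, which depends only on $K'$.

Next, we check that $Q$ is observed at rate $p/2$ conditionally on $K'$. A node of $K'$ is certainly known. For $v\in Q\setminus K'$, let $\pi=\mathbb P(v\in K\mid K\setminus\{v\})\ge p$. Bayes' rule gives
$$\mathbb P(v\in K\mid K\setminus\{v\},K')=\frac{\pi/2}{\pi/2+1-\pi}\ge\frac p2 .$$
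Lemma 3 therefore applies conditionally on any nonempty $K'$ with $u\notin K'$, and gives $\mathbb E[e^{p\Phi_\theta(u)/4}-1\mid K']\le1$. Combining the two facts,
$$\mathbb E\left[e^{\eta pY_u/48}-1;\ u\notin K,\ K\ne\emptyset\right]\le2\,\mathbb E\left[e^{p\Phi_\theta(u)/4}-1;\ u\notin K',\ K'\ne\emptyset\right]\le2 .$$
The event $u\in K$ contributes at most $e^{1/48}-1\le1$. Hence $\mathbb Ee^{\eta pY_u/48}\le4$. Part 2 now follows from (5) and the convexity of the exponential.

**Part 3.** By Jensen's inequality,
$$\mathbb E\|W^\top\mathbf 1_Q\|^2\le\frac{96\log4}{\eta p_Q}\,|Q|\le\frac{134\,|Q|}{\eta p_Q},\tag{7}$$
and likewise for $R$. For $K\neq\emptyset$, the vector $W^\top c$ is the difference of the probability vectors $W^\top\mathbf 1_Q/|Q|$ and $W^\top\mathbf 1_R/|R|$. Its squared norm is at most the sum of their squared norms, which gives both bounds. ∎

**Rounded parameters.** Suppose each positive $\eta r_u$ is rounded down to a power of two. In Step 2 we still have $s\le t$, while now $r_u\le2t/\eta$ and $y\in[3/2,6]$. The factor in (6) is then at most $15+6/\eta\le24/\eta$. The rest of the proof is unchanged.

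### A.6 Proof of Corollary 2

The contribution of $f$ is bounded by accuracy and the concavity of the square root. For the noise, let $Z$ be the exponent in part 2 of Theorem 3. Given $K$, the variable $\mathbf 1_Q^\top W\xi/|Q|$ is sub-Gaussian with variance proxy $96\sigma^2Z/(\eta p_Q|Q|)$. So its absolute value exceeds $s\sigma\sqrt{48/(\eta p_Q|Q|)}$ with conditional probability at most
$$2e^{-s^2/(4Z)}\le2e^{Z-s}.$$
The unconditional probability is at most $8e^{-s}$. Take $s=\log(8/\delta)$. ∎

### A.7 Proof of Theorem 4

Superscripts indicate the known set. Let $\varphi(K)=\mathbf 1_Q^\top W^KX$. For independent indicators with $\mathbb P(v\in K)=p_v$, the Efron–Stein inequality [16, Theorem 3.1] gives
$$\operatorname{Var}\varphi\le\sum_vp_v(1-p_v)\,\mathbb E\big(\varphi(K\cup\{v\})-\varphi(K\setminus\{v\})\big)^2\le\mathbb E\sum_{v\in K}\big(\varphi(K)-\varphi(K\setminus\{v\})\big)^2 .$$

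Fix $v\in K$, and suppose that $J=K\setminus\{v\}$ is nonempty. For $u\notin K$, the Schur complement formula and (1) give
$$\chi_{uv}:=1-\frac{r_u(K)}{r_u(J)}=\frac{\Gamma_0^J(u,v)^2}{r_u(J)\,r_v(J)}=H^K_{uv}\,\Pr\nolimits_v(\tau_u<\tau_J).$$
By Lemma 1(a), $W^J_{uw}\ge(1-\chi_{uv})W^K_{uw}$ for all $w\in J$. So these two rows are at total variation distance at most $W^K_{uv}+\chi_{uv}$. The values on $J$ do not change, and the value at $v$ changes by at most $1=W^K_{vv}$. Therefore
$$|\varphi(K)-\varphi(J)|\le\big((W^K)^\top\mathbf 1_Q\big)_v+\sum_{u\in Q\setminus K}\chi_{uv}.$$
If $J=\emptyset$, this holds with $\chi=0$, because the first term equals $|Q|$.

Each $\chi_{uv}$ is at most either of its two factors. Hence, for $|K|\ge2$,
$$\sum_{v\in K}\Big(\sum_{u\in Q\setminus K}\chi_{uv}\Big)^2\le\sum_{u\in Q}\ \sum_{v\in K}H^K_{uv}\sum_{w\in Q\setminus K}\Pr\nolimits_v(\tau_w<\tau_{K\setminus\{v\}}).$$
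By the strong Markov property, the term for $u$ is at most the expected number of distinct nodes of $Q$ that a walk from $u$ visits before it has met two distinct known nodes.

Fix the trajectory and list $Q$ in order of discovery. Each listed node is known independently with probability at least $p_Q$, so this number has mean at most $2/p_Q$. With (7),
$$\operatorname{Var}\varphi\le2\cdot\frac{134\,|Q|}{\eta p_Q}+2\cdot\frac{2|Q|}{p_Q}\le\frac{272\,|Q|}{\eta p_Q}.$$
The same bound holds for $R$. The variance of a difference is at most twice the sum of the variances, and taking an absolute value does not increase variance. Hence $\operatorname{Var}(\mathcal R)\le544\,\mathcal S_0/\eta$. ∎
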